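# Refinement Schedules in Probabilistic Programming: Exact Conditions for Consistent Likelihood Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative refinement likelihood weighting (IRLW) conditions on evidence that may have no density by rounding it more and more finely as samples accumulate. We ask how the precision may depend on the sample size if the estimate is to converge almost surely for every integrable query. For evidence in $\mathbb R^M$ we give a necessary and sufficient condition on the refinement schedule. It implies that gradual refinement can reach only $O(\log K/\log\log K)$ bits after $K$ samples, whereas refinement in rare jumps can reach a constant multiple of $\log K$ bits. We also find the exact condition for discrete-continuous mixtures, and show that IRLW can diverge on a model and schedule for which rejection sampling converges. Finally, we characterize the approximation schemes that have a universally consistent schedule, and give a stopping rule that works for every scheme.

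## 1 Introduction

Wu et al. (2018) extended likelihood weighting to Bayesian networks over general measurable spaces. Their algorithm IRLW rounds the evidence to precision $n$, draws $K$ samples from the prior, and weights each sample by the probability of the rounded evidence. They state that it is consistent (their Theorem 4.4), and use it to justify lexicographic likelihood weighting (LLW). The supporting lemmas let $K\to\infty$ at fixed $n$, and then let $n\to\infty$. A running program must increase the two together, and the way it does so matters.

Consider a network $X\to Y$ in which $X$ is discrete, $Y$ has a piecewise constant density given $X$, and the marginal of $Y$ is uniform on $(0,1]$. There are three natural ways to estimate a posterior mean:

1. weight each sample by the density of the evidence, as LLW does;
2. simulate $Y$ and keep the sample if its rounded value matches the evidence;
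3. weight each sample by the exact probability of that match, as IRLW does.

The third method only removes simulation noise from the second, and its normalized weights approach those of the first. Yet Section 4 gives such a network, an integrable query and a schedule for which the first two methods converge almost surely, while the third is almost surely unbounded at every observation.

This raises two questions:

- Which schedules make IRLW consistent?
- On which spaces does such a schedule exist, and what can replace it elsewhere?

### 1.1 Main Contributions

**Exact conditions on the schedule.** For real-valued evidence, consistency is decided by the integer sequence $s_k=k-M\,n(2^k)$. Theorem 4.2 gives necessary and sufficient conditions for three classes: rejection sampling with continuous evidence, IRLW with discrete-continuous mixtures, and IRLW with arbitrary evidence. The three conditions are distinct, and the schedule is only assumed to be monotone.

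**A criterion for a fixed evidence law.** These conditions come from Theorem 3.4, which holds on any measurable space and involves only the expected total weight. For rejection sampling it is necessary and sufficient for each individual evidence law.

**Arbitrary approximation schemes.** On standard Borel spaces we characterize the schemes that have a universally consistent schedule (Theorem 5.1). Sampling until the weights reach a prescribed total works for every scheme (Theorem 5.2).

### 1.2 Organization

Section 2 reviews earlier work. Section 3 treats a fixed evidence law, Section 4 real-valued evidence, and Section 5 general schemes. Two elementary proofs are deferred to the appendices.

## 2 Related Work

Later treatments of mixed evidence use infinitesimal weights (Jacobs, 2021), Hausdorff base measures (Radul and Alexeev, 2021) or explicit disintegrations (Saad, 2026). They compute limiting weights analytically, which requires geometric structure but no schedule. For approximate Bayesian computation with densities, Barber et al. (2015) prove the iterated limit under a first moment, and mean-square rates under a second moment and smoothness.

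The closest work is in nonparametric regression. When $Y$ is a function of $X$, IRLW is the partitioning estimate. For kernel estimates, Devroye (1981) proves distribution-free pointwise convergence in mean, and Greblicki et al. (1984) prove almost sure convergence for bounded responses. Kozek et al. (1998) study how far the assumptions for almost sure convergence can be weakened. Under a first moment and for all laws, almost sure convergence is known for truncated, modified and recursive estimates (Algoet and Györfi, 1999; Walk, 2001; Györfi et al., 2002, Ch. 25) and for nearest neighbors (Walk, 2008).

In contrast, we leave the estimator unmodified, allow general likelihood weights, and obtain conditions that are both necessary and sufficient. We know of no published characterization of this kind, even for the partitioning estimate.

Our convergence proof uses a three-part decomposition in the spirit of Gundy (1968) and the iterated Doob inequality of Cairoli (1970). That conditioning can destroy almost sure convergence goes back to Blackwell and Dubins (1963).

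## 3 Consistency for a Fixed Evidence Law

We use the approximation schemes of Wu et al. (2018), with countably many values at each level.

**Definition 3.1.** An **approximation scheme** on a measurable space $\mathcal Y$ is a nested sequence of countable measurable partitions that generates its $\sigma$-algebra. The level-$n$ cell containing $y$ is $A_n(y)$. A **schedule** is a nondecreasing unbounded sequence of levels $n(K)$.

**Definition 3.2.** A **model** consists of a variable $X\sim\pi$ in any measurable space, a kernel $P(\cdot|x)$ giving the law of $Y$, and a query $f$ with $\mathbb E|f(X)|<\infty$. Its **evidence law** $\mu$ is the marginal of $Y$. The model is **noiseless** if $Y$ is a function of $X$.

Write $C_K(y)=A_{n(K)}(y)$. Given one i.i.d. sequence $x_1,x_2,\dots\sim\pi$, IRLW returns

$$F_K(y)=\frac{\sum_{i\le K}P(C_K(y)|x_i)f(x_i)}{\sum_{i\le K}P(C_K(y)|x_i)},\tag{1}$$

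where $0/0=0$. It is **consistent at $y$** if $F_K(y)\to\mathbb E[f(X)|Y=y]$ almost surely. It is **consistent** if this holds for $\mu$-almost every $y$. Replacing $X$ by $(X,Y)$ makes any model noiseless and turns (1) into rejection sampling.

We discard the $\mu$-null set of points that lie in a null cell. For $k\ge0$ put

$$Q_k(y)=C_{2^k}(y),\qquad \tau_k(y)=2^k\mu(Q_k(y)),\qquad j_k(y)=\lfloor\log_2\tau_k(y)\rfloor.$$

Thus $\tau_k$ is the expected total weight of $2^k$ samples, and $\tau_{k+1}\le2\tau_k$.

**Definition 3.3.** An integer sequence is **thin** if it tends to $+\infty$ and there is a uniform bound on the number of times it takes any one value. It is **rising** if it can be partitioned into finitely many strictly increasing subsequences.

Rising sequences are thin. Both properties survive changing finitely many terms or adding a bounded integer sequence. For the latter operation on a rising sequence, split each subsequence by position modulo a large integer.

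A sequence splits into $m$ strictly increasing subsequences if and only if it has no nonincreasing subsequence of length $m+1$. To obtain the splitting, label each term by the length of the longest nonincreasing subsequence ending there.

**Theorem 3.4.** *Fix a scheme, a schedule and an evidence law $\mu$.*

*(a) For every model, IRLW is consistent at almost every $y$ for which $(j_k(y))$ is rising.*

*(b) For every noiseless model, IRLW is consistent at almost every $y$ for which $(j_k(y))$ is thin.*

*(c) There is a noiseless model such that $\limsup_KF_K(y)=\infty$ almost surely, at almost every $y$ for which $(j_k(y))$ tends to $+\infty$ but is not thin.*

*(d) IRLW is consistent on all noiseless models with evidence law $\mu$ if and only if $(j_k(y))$ is thin for almost every $y$.*

### 3.1 Convergence

The following deterministic lemma bounds the total harm that one sample can do. Its proof is in Appendix A.

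**Lemma 3.5.** *Let $\tau_0,\dots,\tau_L>0$ satisfy $\tau_{k+1}\le2\tau_k$, and let $g_0\ge\dots\ge g_L\ge0$. Put $j_k=\lfloor\log_2\tau_k\rfloor$, $u_k=g_k/\tau_k$ and*

$$\varphi_k=\begin{cases}1/u_k&\text{if }u_k>1&\text{(large)},\\ 1&\text{if }u_k\le1<u_{k+1}&\text{(crossing)},\\ u_{k+1}&\text{if }u_k,u_{k+1}\le1&\text{(small)}.\end{cases}$$

*Suppose that either $(j_k)$ has no nonincreasing subsequence of length $m+1$, or $(g_k)$ is constant and $(j_k)$ takes no value $m+1$ times. Then $\sum_{k<L}\varphi_k\le10m$.*

*Proof of Theorem 3.4(a,b).* It suffices to show, for $f\ge0$, that

$$Z_K(y):=\frac{\sum_{i\le K}f(x_i)P(C_K(y)|x_i)}{K\mu(C_K(y))}\longrightarrow\mathbb E[f(X)|Y=y].$$

Indeed, we can then apply this to $f^+$, $f^-$ and $1$. The mean of $Z_K(y)$ is $\mathbb E[f(X)|Y\in C_K(y)]$, which has the right limit by martingale convergence. So we must show that $Z_K-\mathbb EZ_K\to0$.

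Fix $m$. In case (a), call $z$ *$k$-live* if $j_0(z),\dots,j_k(z)$ has no nonincreasing subsequence of length $m$. In case (b), call it $k$-live if this sequence takes no value $m$ times. The property depends only on $Q_k(z)$. Let $H$ be the set of points that are $k$-live for all $k$ and have $\tau_k\to\infty$. As $m$ varies, these sets cover the points in the theorem, so we may restrict to $y\in H$.

Define $u_k(x,z)$ and $\varphi_k(x,z)$ as in Lemma 3.5, with $g_k=f(x)P(Q_k(z)|x)$ and $\tau_k=\tau_k(z)$. In a noiseless model, $g_k=f(X)$ almost surely at $(X,Y)$. In both cases the lemma therefore gives

$$\varepsilon_k:=\mathbb E\big[f(X)\varphi_k(X,Y);\ Y\text{ is }k\text{-live}\big],\qquad\sum_k\varepsilon_k\le10m\,\mathbb Ef(X).\tag{2}$$

On the $k$-live points, split the measure $f(x)P(dz|x)$ into parts $\Gamma^1_k(x,\cdot)$, $\Gamma^2_k(x,\cdot)$ and $\Gamma^3_k(x,\cdot)$, according as $(x,z)$ is large, crossing or small. Let $\nu_k^a=\mathbb E\Gamma^a_k(X,\cdot)$. For $y\in H$ and $K$ in the *epoch* $[2^k,2^{k+1}]$, this splits $Z_K$ into $Z_K^1+Z_K^2+Z_K^3$. In the probability bounds below, $y$ is drawn from $\mu$ independently of the samples.

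*Large part.* The term $Z^1_K(y)$ vanishes throughout the epoch unless $y$ is $k$-live and $u_k(x_i,y)>1$ for some $i\le2^{k+1}$. Summing over the live cells $Q$ of level $n(2^k)$, this event has probability at most

$$2\,\mathbb E\sum_Q\tau_k(Q)\mathbf 1\{u_k(X,Q)>1\}=2\,\mathbb E\sum_Q\frac{f(X)P(Q|X)}{u_k(X,Q)}\mathbf 1\{u_k(X,Q)>1\}\le2\varepsilon_k.$$

By (2) and Borel–Cantelli, $Z_K^1=0$ eventually.

Also, $u_k(x,y)>1$ forces $f(x)>\tau_k(y)$. Since $\tau_k\to\infty$ on $H$, martingale convergence gives

$$\limsup_K\mathbb EZ_K^1(y)\le\mathbb E[f\mathbf 1\{f>t\}|Y=y]$$

almost everywhere on $H$, for every integer $t$. Hence $\mathbb EZ_K^1\to0$ there.

*Crossing part.* For any finite measure $\nu$, the ratio $\nu(C_K(y))/\mu(C_K(y))$ is a nonnegative supermartingale in $K$. It therefore ever exceeds $\delta$ with $\mu$-probability at most $\nu(\mathcal Y)/\delta$. Apply this, for fixed samples, to

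$$\nu=\nu_k^2+2^{-k}\sum_{i\le2^{k+1}}\Gamma_k^2(x_i,\cdot),$$

whose expected mass is at most $3\varepsilon_k$. The maximum of $Z_K^2+\mathbb EZ_K^2$ over the epoch exceeds $\delta$ with probability at most $3\varepsilon_k/\delta$. So both terms tend to zero almost surely.

*Small part.* For $N\le2^{k+1}$ and $K$ in the epoch, let

$$\Delta_{N,K}(y)=\sum_{i\le N}\frac{\Gamma_k^3(x_i,C_K(y))-\nu_k^3(C_K(y))}{\mu(C_K(y))}.$$

This is a martingale in $K$ for fixed samples, and a martingale in $N$ for fixed $y$. Apply Doob's $L^2$ inequality first to the submartingale $\max_N|\Delta_{N,K}|$, and then in $N$. With $Q$ ranging over the cells of level $n(2^{k+1})$, we get

$$\mathbb E\int4^{-k}\max_{N,K}\Delta_{N,K}^2\,d\mu\le\frac{16\cdot2^{k+1}}{4^k}\sum_Q\frac{\mathbb E\,\Gamma_k^3(X,Q)^2}{\mu(Q)}=64\sum_Q\frac{\mathbb E\,\Gamma_k^3(X,Q)^2}{\tau_{k+1}(Q)}\le64\varepsilon_k.$$

The last step uses $\Gamma_k^3(x,Q)/\tau_{k+1}(Q)\le u_{k+1}(x,Q)$. Since $Z_K^3-\mathbb EZ_K^3=\Delta_{K,K}/K$, this difference tends to zero almost surely by (2). Fubini's theorem completes the proof. ∎

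### 3.2 Divergence

All our examples with unbounded estimates rely on rare samples that outweigh the others.

**Lemma 3.6.** *Let $f\ge0$, and fix $y$ with $\tau_k(y)\to\infty$. Suppose that for every integer $L\ge2$ there are measurable sets $B_k$ with*

$$f(x)P(Q_k(y)|x)\ge L\tau_k(y)\ \text{ on }B_k,\qquad2^k\pi(B_k)\le1,\qquad\sum_k2^k\pi(B_k)=\infty.$$

*Then $\limsup_KF_K(y)=\infty$ almost surely.*

*Proof.* For $k\ge1$, let $E_k$ be the event that $x_i\in B_k$ for some $i\in(2^{k-1},2^k]$. These events are independent, and $\mathbb P(E_k)\ge2^{k-2}\pi(B_k)$.

Given the first such $i$, each other sample has law $\pi$ or $\pi(\cdot|B_k^c)\le2\pi$. So for large $k$, the denominator of $F_{2^k}$ has conditional mean at most $1+2\tau_k\le3\tau_k$ given $E_k$. On $E_k$ the numerator is at least $L\tau_k$. Markov's inequality gives $\mathbb P(F_{2^k}<c\,|\,E_k)\le3c/L$.

Given $R$ and $k_0$, choose finitely many large $k\ge k_0$ with $\sum\mathbb P(E_k)\in[R,R+1]$. Then

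$$\mathbb P\Big(\sup_{k\ge k_0}F_{2^k}\ge c\Big)\ge1-e^{-R}-3c(R+1)/L.$$

Let $L\to\infty$ and then $R\to\infty$. Since $c$ and $k_0$ are arbitrary, the claim follows. ∎

*Proof of Theorem 3.4(c).* Let $D$ be the set of points in question. For $z\in D$ and $a\ge2$, let $v$ be the least nonnegative value that $(j_k(z))$ takes at least $a^4$ times. Let $I_a(z)$ consist of the first $a^4$ indices with this value, and put $t_a(z)=2^v$.

Take $X=(Y,S)$, where

$$\mathbb P(S=a|Y)=\frac{1}{2a^4t_a(Y)}\qquad(a\ge2,\ Y\in D),$$

and $S=0$ otherwise. Let $f=2S^2t_S(Y)$, with $f=0$ when $S=0$. Then $\mathbb Ef\le\sum_aa^{-2}<\infty$.

Fix $L\ge2$ and $y$, and let

$$B_k=\{Y\in Q_k(y),\ S\ge L,\ k\in I_S(Y)\}.$$

On $B_k$ we have $t_S(Y)=2^{j_k(y)}\in(\tau_k(y)/2,\tau_k(y)]$, so $f\ge L\tau_k(y)$. Define $\xi_k=\sum_{a\ge L}a^{-4}\mathbf 1\{k\in I_a\}$ on $D$, and $\xi_k=0$ elsewhere. Let $e_k(y)$ be the $\mu$-average of $\xi_k$ over $Q_k(y)$. Then

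$$\tfrac12e_k(y)\le2^k\pi(B_k)\le e_k(y)\le1.$$

The partial sum $e_0+\dots+e_k$ is constant on each cell $Q_k$. Hence, for every $c$,

$$\int\sum_k\xi_k\mathbf 1\{e_0+\dots+e_k\le c\}\,d\mu=\int\sum_ke_k\mathbf 1\{e_0+\dots+e_k\le c\}\,d\mu\le c.$$

So $\sum_k\xi_k$ is finite almost everywhere that $\sum_ke_k$ is finite. But $\sum_k\xi_k=\sum_{a\ge L}1=\infty$ on $D$. Thus $\sum_ke_k=\infty$ almost everywhere on $D$, and Lemma 3.6 applies. ∎

*Proof of Theorem 3.4(d).* By (b) and (c), only points with $\tau_k(y)\le c$ for some $c$ and infinitely many $k$ remain. Take $X=Y$ and $f=1$. For large such $k$, all $2^k$ samples miss $Q_k(y)$ with probability at least $(1-c2^{-k})^{2^k}\to e^{-c}$. So $F_{2^k}(y)=0$ infinitely often with positive probability. ∎

## 4 Schedules for Real-Valued Evidence

Let $\mathcal Y=\mathbb R^M$, with each coordinate rounded up to a multiple of $2^{-n}$ as in Wu et al. (2018). Put

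$$n_k=n(2^k),\qquad s_k=k-Mn_k.$$

Call $\mu$ **regular** if, for almost every $y$, there is $d\le M$ such that $2^{dn}\mu(A_n(y))$ stays bounded away from $0$ and $\infty$.

Discrete-continuous mixtures are regular. Indeed, suppose $\mu=\sum_i\mu_i$, where $\mu_i$ has a density on an axis-parallel flat of dimension $d_i\ge0$. By martingale convergence, both $2^{d_in}\mu_i(A_n(y))$ and $\mu_i(A_n(y))/\mu(A_n(y))$ have finite positive limits $\mu_i$-almost everywhere.

**Definition 4.1.** The sequence $(s_k)$ is **summably rising** if it can be partitioned into finitely many strictly increasing subsequences such that

$$\sum2^{\,s_k-s_{k'}}<\infty.\tag{3}$$

The sum runs over the pairs $k<k'$ that are consecutive in one subsequence and have $n_k<n_{k'}$.

**Theorem 4.2.** *For any schedule, IRLW is consistent*

*(i) on all noiseless models whose evidence law has a density if and only if $(s_k)$ is thin;*

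*(ii) on all models with regular evidence law if and only if $(s_k)$ is rising;*

*(iii) on all models if and only if $(s_k)$ is summably rising.*

*The conditions in (i) and (ii) are already necessary for the uniform evidence law on $(0,1]^M$. The condition in (iii) is already necessary for noiseless models.*

To see that (i) and (ii) differ, take $M=1$. For $a=1,2,\dots$, hold the level fixed for $2a$ doublings of $K$, and then add two bits at each of the next $a$ doublings. The sequence $(s_k)$ climbs by $2a$ and then falls by $a$. It tends to infinity and takes each value at most three times, but it is not rising. Together with the model in the proof of (ii), this is the example of Section 1. There LLW reduces to ordinary likelihood weighting, which converges by the strong law of large numbers.

Call a schedule **universal** if IRLW is consistent on all models. The next corollary, proved in Appendix B, shows what (iii) permits.

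**Corollary 4.3.** *Let $k_1<k_2<\cdots$ be the indices with $n_k>n_{k-1}$.*

*(a) A universal schedule satisfies $\sum_r2^{k_r-k_{r+L}}<\infty$ for some $L$. Consequently it refines during only $O(\log K/\log\log K)$ of the doublings up to $K$. If the increments $n_k-n_{k-1}$ are bounded, this summability condition is also sufficient.*

*(b) For $c>0$ and $p\ge0$, a schedule equal to $\lceil c\log K/(\log\log K)^p\rceil$ for large $K$ is universal if and only if $p\ge1$.*

*(c) For $0<\gamma<1/M$, a schedule with $n(K)=\lceil\gamma\log_2r!\rceil$ for $r!\le K<(r+1)!$ and $r\ge2$ is universal. It has $n(K)=\gamma\log_2K-O(\log\log K)$.*

Thus a finer schedule can be universal when a coarser one is not. The schedules in (b) with $0<p<1$ have $(s_k)$ rising, so conditions (ii) and (iii) also differ.

### 4.1 Proof of Theorem 4.2: sufficiency

If $\mu$ has a density, then $j_k(y)-s_k$ is bounded for almost every $y$. So (i) follows from Theorem 3.4(b).

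If $\mu$ is regular, then $j_k(y)=s_k+(M-d)n_k+O(1)$. Since $(M-d)n_k$ is nondecreasing, $(j_k(y))$ is rising whenever $(s_k)$ is. So (ii) follows from Theorem 3.4(a).

For (iii), let $\mu$ be arbitrary and $k<k'$. Each cell of level $n_k$ contains $2^{M(n_{k'}-n_k)}$ cells of level $n_{k'}$. Therefore

$$\int\frac{\tau_k}{\tau_{k'}}\,d\mu=2^{k-k'}\int\frac{\mu(Q_k(y))}{\mu(Q_{k'}(y))}\,\mu(dy)\le2^{s_k-s_{k'}}.$$

Hence, for almost every $y$, all but finitely many pairs in (3) satisfy $\tau_{k'}(y)\ge2\tau_k(y)$. The same inequality is automatic when $n_k=n_{k'}$. So $(j_k(y))$ is rising, and Theorem 3.4(a) applies. ∎

### 4.2 Proof of Theorem 4.2: necessity

Expand each coordinate of $y\in(0,1]^M$ in binary with infinitely many ones, and interleave the expansions. Then $Q_k(y)$ is specified by the first $Mn_k$ bits. All laws below have independent bits, each equal to $1$ with probability at least $1/2$, so they respect this convention.

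**Case 1: $(s_k)$ is not thin.** For uniform $\mu$ we have $j_k=s_k$. Theorem 3.4(d) gives an inconsistent noiseless model.

**Case 2: $(s_k)$ is thin but not rising.** Every tail of $(s_k)$ has arbitrarily long nonincreasing subsequences. For $a=2,3,\dots$ choose successive index sets $I_a$ of size $a^4$ on which $s_k$ is nonincreasing and nonnegative. Let $k^*$ be the first index of $I_a$, and put $\sigma_a=s_{k^*}$.

Choose a finite set $J_a$ of bit positions as follows. It contains the first $Mn_{k^*}$ positions. For consecutive $k<k'$ in $I_a$, it contains exactly $k'-k$ positions from $(Mn_k,Mn_{k'}]$. There is room for these because $s_{k'}\le s_k$. For each $k\in I_a$, the set $J_a$ then contains $k-\sigma_a$ of the first $Mn_k$ positions and omits $\sigma_a-s_k$ of them.

Let $Y$ be uniform. Independently, let $S=a$ with probability $a^{-4}2^{-\sigma_a}$, and $S=0$ otherwise. Set $J_0=\emptyset$, $\sigma_0=0$ and

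$$X=(S,\ \text{the bits of }Y\text{ in }J_S),\qquad f=S^22^{\sigma_S}.$$

Then $X$ is discrete, $Y$ has a piecewise constant density given $X$, and $\mathbb Ef=\sum_aa^{-2}<\infty$.

Fix any $y\in(0,1]^M$ and $L\ge2$. For $a\ge L$ and $k\in I_a$, let $B_k$ be the event that $S=a$ and that the revealed bits among the first $Mn_k$ agree with $y$. For other $k$, let $B_k$ be empty. In the first case,

$$\pi(B_k)=a^{-4}2^{-k},\qquad f(x)P(Q_k(y)|x)=a^22^{\sigma_a}2^{s_k-\sigma_a}=a^2\tau_k(y)\quad\text{on }B_k.$$

Each $I_a$ with $a\ge L$ contributes $1$ to $\sum_k2^k\pi(B_k)$. Lemma 3.6 gives almost sure divergence at every $y$, which proves necessity in (ii).

For a noiseless example we change the law. For each $a$, set to $1$ the bits in $(Mn_{\min I_a},Mn_{\max I_a}]$ that lie outside $J_a$. Keep all other bits fair. Then $\tau_k$ is almost surely constant on each $I_a$, and Theorem 3.4(d) applies.

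**Case 3: $(s_k)$ is rising but not summably rising.** Partition it into finitely many strictly increasing subsequences. Cut each infinite one into maximal *runs* on which $n_k$ is constant. Let $\alpha_r$ and $\beta_r$ be the first and last values of $s$ on its $r$-th run.

If $\sum_r2^{\beta_r-\alpha_{r+L}}<\infty$ for some $L$, then sorting the runs modulo $L$ splits this subsequence into pieces satisfying (3). So for one of the subsequences the sum diverges for every $L$. Fix that subsequence. Since $\alpha_r>\beta_{r-1}$,

$$\sum_r2^{\alpha_r-\alpha_{r+m}}=\infty\qquad\text{for every }m.$$

The same holds with $r$ restricted to a suitable residue class modulo $m$. For $m=1,2,\dots$ in turn, we can therefore select finitely many intervals $[r,r+m)$ of run numbers, disjoint from each other and from those selected earlier, with

$$\sum2^{\alpha_r-\alpha_{r+m}-m}\ge1.\tag{4}$$

Let $k(q)$ be the first index of run $q$. For each $q$ in a selected interval, let the bit in position $Mn_{k(q)}+1$ equal $0$ with probability $2^{\alpha_q-\alpha_{q+1}-1}$. Let all other bits be fair. When the biased bit for $q$ is $0$,

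$$\frac{\tau_{k(q+1)}}{\tau_{k(q)}}=2^{\alpha_{q+1}-\alpha_q}\cdot2\cdot2^{\alpha_q-\alpha_{q+1}-1}=1.$$

All $m$ biased bits of an interval vanish with the probability appearing in (4), and these events are independent. By Borel–Cantelli, infinitely many of them occur. Only finitely many intervals have each length, so $(j_k(y))$ almost surely has arbitrarily long constant subsequences. Theorem 3.4(d) gives an inconsistent noiseless model. ∎

## 5 Arbitrary Approximation Schemes

### 5.1 Existence of a universal schedule

Call a subset of $\mathcal Y$ **bounded** if it meets only finitely many cells of each level.

**Theorem 5.1.** *A scheme on a standard Borel space $\mathcal Y$ has a universal schedule if and only if $\mathcal Y$ is a countable union of bounded sets. Sufficiency holds on every measurable space.*

*Proof.* Let $\mathcal Y$ be the increasing union of nonempty bounded sets $Y_n$, and let $b_n$ count the level-$n$ cells that meet $Y_n$. Those among them of mass below $2^{-n}/b_n$ have total mass at most $2^{-n}$. So for every $\mu$ and almost every $y$, eventually $\mu(A_n(y))\ge2^{-n}/b_n$.

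Choose integers $\kappa_1=0$ and $\kappa_n\ge\kappa_{n-1}+n+\log_2b_n$. Use level $n$ for $2^{\kappa_n}\le K<2^{\kappa_{n+1}}$. Then eventually

$$\tau_{\kappa_n}(y)\ge2^{\kappa_{n-1}}\ge2\tau_k(y)\qquad\text{for all }k<\kappa_{n-1}.$$

Sorting the indices by the parity of their level shows that $(j_k(y))$ is rising. Theorem 3.4(a) applies.

Conversely, suppose there is no such cover. Numbering the cells of each level embeds $\mathcal Y$ as a Borel subset of $\mathbb N^{\mathbb N}$, and no $\sigma$-compact set contains the image. An analytic set with this property contains all branches of a nonempty tree in which every node has an extension with infinitely many children (Kechris, 1995, Corollary 21.23).

Given a schedule, build a law on these branches, starting with unit mass at the root. Move the mass of the current node to an extension with infinitely many children, say of length $n$. Choose $k\ge n$ with $n(2^k)>n$, divide the mass equally among $2^k$ children, and repeat from each child. The resulting law has $\tau_k\le1$ infinitely often, almost everywhere. By Theorem 3.4(d), the schedule is not universal. ∎

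For example, suppose that infinitely many real variables are observed, and level $n$ rounds the first $n$ of them to $n$ bits. Bounded sets are bounded in each coordinate, so by diagonalization countably many cannot cover $\mathbb R^{\mathbb N}$. This scheme has no universal schedule.

### 5.2 Stopping by total weight

The obstruction disappears if the weights determine the sample size. Stopping on total weight was used for particle filters by Le Gland and Oudjane (2004). For noiseless models, the result below is close to those of Algoet and Györfi (1999) and Walk (2008).

> **Algorithm 1: IRLW with weight-based stopping**
>
> For $n=1,2,\dots$:
> 1. Find the least $K_n$ with $\sum_{i\le K_n}P(A_n(y)|x_i)\ge2^n$.
> 2. Output the average of $f(x_1),\dots,f(x_{K_n})$ under these weights.

**Theorem 5.2.** *For every scheme, every model and almost every $y$, the outputs of Algorithm 1 converge almost surely to $\mathbb E[f(X)|Y=y]$.*

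*Proof.* Assume $f\ge0$, and put $u_n(x,z)=2^{-n}f(x)P(A_n(z)|x)$. This at least halves at each step, so $\sum_n\min(u_n,1/u_n)\le4$. For rational $\theta>0$, let $N_n^\theta(y)=\lfloor\theta2^n/\mu(A_n(y))\rfloor$. Summing over cells gives

$$\sum_n\int N_n^\theta(y)\,\mathbb E\min\{u_n(X,y)^2,1\}\,\mu(dy)\le\theta\sum_n\mathbb E\big[f(X)\min(u_n,1/u_n)(X,Y)\big]\le4\theta\,\mathbb Ef.$$

Truncate $u_n$ at $1$ and apply the union bound, Chebyshev's inequality and Borel–Cantelli. For almost every $y$, almost surely,

$$\sum_{i\le N_n^\theta}u_n(x_i,y)-N_n^\theta\,\mathbb E[u_n(X,y);\,u_n(X,y)\le1]\to0.$$

The subtracted term is $\theta+o(1)$ times a number between $\mathbb E[f\mathbf 1\{f\le2^n\}|Y\in A_n(y)]$ and $\mathbb E[f|Y\in A_n(y)]$. Hence the sum tends to $\theta\,\mathbb E[f|Y=y]$.

Taking $f=1$ shows that eventually $N_n^\theta<K_n\le N_n^{\theta'}$ whenever $\theta<1<\theta'$. By monotonicity, $\sum_{i\le K_n}u_n(x_i,y)\to\mathbb E[f|Y=y]$. The total weight lies in $[2^n,2^n+1)$, so the outputs have the same limit. ∎

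## 6 Conclusion

We have determined which deterministic monotone schedules make IRLW consistent for real-valued evidence, both for discrete-continuous mixtures and for arbitrary laws. The answer depends on how often the approximation changes as well as on how fine it is. One case remains open. For a single fixed evidence law and models that need not be noiseless, Theorem 3.4 gives a sufficient condition and a necessary condition, but they differ.

## References

Algoet, P. and Györfi, L. Strong universal pointwise consistency of some regression function estimates. *J. Multivariate Anal.* 71, 1999.

Barber, S., Voss, J., and Webster, M. The rate of convergence for approximate Bayesian computation. *Electron. J. Stat.* 9, 2015.

Blackwell, D. and Dubins, L. E. A converse to the dominated convergence theorem. *Illinois J. Math.* 7, 1963.

Cairoli, R. Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1970.

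Devroye, L. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* 9, 1981.

Greblicki, W., Krzyżak, A., and Pawlak, M. Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* 12, 1984.

Gundy, R. F. A decomposition for $L^1$-bounded martingales. *Ann. Math. Statist.* 39, 1968.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Jacobs, J. Paradoxes of probabilistic programming. *Proc. ACM Program. Lang.* 5 (POPL), 2021.

Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Kozek, A. S., Leslie, J. R., and Schuster, E. F. On a universal strong law of large numbers for conditional expectations. *Bernoulli* 4, 1998.

Le Gland, F. and Oudjane, N. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* 14, 2004.

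Radul, A. and Alexeev, B. The base measure problem and its solution. *AISTATS*, 2021.

Saad, F. A. Bayes rule for conditioning probabilistic programs. arXiv:2610.10792, 2026.

Walk, H. Strong universal pointwise consistency of recursive regression estimates. *Ann. Inst. Statist. Math.* 53, 2001.

Walk, H. A universal strong law of large numbers for conditional expectations via nearest neighbors. *J. Multivariate Anal.* 99, 2008.

Wu, Y., Srivastava, S., Hay, N., Du, S. S., and Russell, S. Discrete-continuous mixtures in probabilistic programming: Generalized semantics and inference algorithms. *ICML*, 2018.

## A Proof of Lemma 3.5

Under either hypothesis, the indices split into $m$ classes, each of which can be ordered so that $j$ strictly increases and $g$ does not increase. Along a class, $u$ is nonincreasing and at least halves every two steps. So each class contributes at most $8$ to $\sum_k\min(u_k,1/u_k)$. The large and small terms therefore total at most $8m$.

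Let $k_1<\dots<k_q$ be the crossing indices. At each of them,

$$\tau_{k_i+1}<g_{k_i+1}\le g_{k_i}\le\tau_{k_i}.$$

The integers $\theta_i=\lfloor\log_2g_{k_i}\rfloor$ are thus nonincreasing and satisfy $j_{k_i+1}\le\theta_i\le j_{k_i}$.

For $i<q$, let $h_i$ be the first index in $(k_i,k_{i+1}]$ with $j_{h_i}\ge\theta_{i+1}$. Since $j$ increases by at most one per step, either $h_i=k_i+1$ or $j_{h_i}=\theta_{i+1}$. In both cases $\theta_{i+1}\le j_{h_i}\le\theta_i$.

So $(j_{h_i})$ is a nonincreasing subsequence of length $q-1$, and it is constant if $g$ is. Hence $q\le m+1$, and $\sum_k\varphi_k\le9m+1\le10m$. ∎

## B Proof of Corollary 4.3

(a) Suppose (3) holds with $L$ subsequences. Two of $k_r,\dots,k_{r+L}$ lie in the same subsequence, and their levels differ. So (3) includes a pair with $k_r\le k<k'\le k_{r+L}$. For this pair,

$$2^{s_k-s_{k'}}\ge2^{k-k'}\ge2^{k_r-k_{r+L}}.$$

Each pair serves at most $L$ values of $r$, so $C:=\sum_r2^{k_r-k_{r+L}}<\infty$. Jensen's inequality now gives

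$$Lk_{N+L}\ge\sum_{r\le N}(k_{r+L}-k_r)\ge N\log_2(N/C).$$

Hence only $O(k/\log k)$ of the $k_r$ are at most $k$, which is the stated bound.

Conversely, suppose $C<\infty$ and the increments are at most $b$. Sort the stretches $[k_r,k_{r+1})$ by $r$ modulo $L+1$. The pairs in (3) are $k=k_{r+1}-1$ and $k'=k_{r+L+1}$. They contribute at most $2^{Mb(L+1)}2^{k_{r+1}-k_{r+L+1}}$, which is summable. In particular, each class is strictly increasing after finitely many terms, and those terms can be made singleton classes.

(b) The increments are bounded, and $k_{r+1}-k_r$ lies between constant multiples of $(\log r)^p$ for large $r$. So the series in (a) converges for some $L$ exactly when $p\ge1$.

(c) For large $r$, the level is constant on the stretch $\log_2r!\le k<\log_2(r+1)!$ and increases between stretches. From the end of stretch $r$ to the start of stretch $r+L$, the sequence $s$ gains at least

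$$\big((1-M\gamma)L-1\big)\log_2r-O(1).$$

Sorting the stretches modulo any $L>2/(1-M\gamma)$ therefore gives (3). Finally, $0\le\log_2K-\log_2r!<\log_2(r+1)=O(\log\log K)$. ∎
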